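# Presences can replace pseudo-absences as quadrature points exactly when smoothness exceeds $(\sqrt3-1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Poisson point process model is fitted to presence-only data, the presences serve as quadrature points alongside the pseudo-absences. We ask how much they are worth in this role. The explanatory variables and the true intensity are assumed to have smoothness $\alpha\in(0,1)$, and the fitted model need not be correct. With about $n$ presences, and $m$ pseudo-absences placed independently of them, we show that the minimax quadrature error has exact order $(n+m)^{-\alpha/2}(m+n^{3\alpha/(1+2\alpha)})^{-1/2}$. Hence the exact Poisson fit can be reproduced with no pseudo-absences if and only if $\alpha>(\sqrt3-1)/2$. Otherwise it is necessary and sufficient that $m/n^{1-\alpha}\to\infty$. In this rough case we also show that placing pseudo-absences very close to presences saves a power of $n$, and we find the best exponent, which has infinitely many jumps as a function of $\alpha$.

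## 1. Background

Presence-only data list the locations where a species was recorded, and say nothing about where it was sought without success. Warton and Shepherd (2010) modeled such data as a Poisson point process with log-linear intensity. The likelihood contains an integral over the study region, and they showed that the "pseudo-absences" which ecologists add to their data are quadrature points for this integral. Their analysis of 721 records of *Angophora costata* used 86,227 quadrature points.

Their quadrature rule, which follows Berman and Turner (1992), also gives weight to the presences. These weights play no part in their limit theorems, where the presences are fixed and the number of pseudo-absences grows. Yet every presence is a place where the explanatory variables have already been read. How much of the quadrature can the presences do, and how many pseudo-absences are then still needed?

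The difficulty is that presences fall preferentially where the intensity is high, so they sample the integrand with a bias. If the maps are rough, part of this bias arises at scales finer than the spacing between presences.

Earlier work deals with the difficulty in three ways. The first is to use many pseudo-absences [Waagepetersen (2008); Fithian and Hastie (2013); Baddeley et al. (2014)], with four per presence being a common starting point. The second is to assume that the sampling density is known [Leluc et al. (2023)] or differentiable [Delyon and Portier (2016)]. The third is to assume that the fitted model is correct, so that it supplies the intensity at the presences [Coeurjolly and Møller (2014)]. Uehara et al. (2020) combine a model with an estimate of a smooth density. For presence-only data, omitted variables and observer bias make it desirable to have weights that rely neither on the model nor on a differentiable intensity.

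In this paper we make three contributions. First, we find the exact order of the best quadrature error for any number of pseudo-absences placed independently of the presences. Second, we deduce how many are needed to reproduce the exact Poisson fit. Third, we find how far this number falls when pseudo-absences may be placed in response to the presences. Section 2 sets out the problem, Section 3 gives the results, and Section 4 compares them with current practice.

## 2. Quadrature schemes for presence-only data

Let the study region be $\mathcal A=[0,1]^2$, and fix $\alpha\in(0,1)$. For a Borel function $f$ on $\mathcal A$, put
$$
[f]=\sup_{p\ge2}\ \sup_{w\ne0}\ \frac{\|f(\cdot+w)-f\|_{L^p(\mathcal A\cap(\mathcal A-w))}}{\sqrt p\,|w|^\alpha},
\qquad \|f\|_*=\sup|f|+[f].
$$
This norm is finite for Hölder functions of exponent $\alpha$. The factor $\sqrt p$ also admits increments with Gaussian tails, so $\alpha$ plays the role of the Hurst index of a map. Define
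$$
\mathcal F=\{f:\|f\|_*\le1\},\qquad \mathcal L=\{\lambda:\tfrac12\le\lambda\le2,\ [\lambda]\le1\}.
$$
The presences $y_1,y_2,\ldots$ form a Poisson process of intensity $n\lambda$, where $\lambda\in\mathcal L$ is unknown. We write $m$ for the number of pseudo-absences alone.

A *quadrature scheme* chooses at most $m$ pseudo-absences $u_t$ and real weights, and approximates $\int f$ by
$$
Q(f)=\sum_i w_if(y_i)+\sum_t w'_tf(u_t).
$$
Its choices may depend on $n$, $m$, $\alpha$, the presence locations and auxiliary random numbers, but not on $f$. One set of weights therefore serves every model. We call the pseudo-absences, and the scheme, *blind* if their locations do not depend on the presences. Regular grids and uniform random points are blind. The error of a scheme is
$$
\operatorname{err}(Q)=\sup_{f\in\mathcal F,\ \lambda\in\mathcal L}E\Big|Q(f)-\int f\Big|,
$$
and a sequence of schemes is *adequate* if $\operatorname{err}(Q)=o(n^{-1/2})$.

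Now let $x=(1,x_1,\ldots,x_J)^T$ be explanatory variables satisfying
$$
\max_i\|x_i\|_*\le B,\qquad \int xx^T\succeq B^{-1}I. \tag{2.1}
$$
Here $J\ge1$ is fixed and $B$ is a sufficiently large constant. The *exact Poisson fit* $\hat\beta$ maximizes
$$
l(\beta)=\sum_i\beta^Tx(y_i)-n\int e^{\beta^Tx}.
$$
Replacing the integral by $Q(e^{\beta^Tx})$ gives the quadrature log-likelihood $l_Q$. An estimator $\tilde\beta$ *reproduces the Poisson fit* if $\sqrt n(\tilde\beta-\hat\beta)\to0$ in probability, uniformly over $\lambda\in\mathcal L$ and over maps satisfying (2.1). Note that $\log\lambda$ is not assumed to be linear in $x$.

## 3. The number of pseudo-absences needed

Define
$$
m_0=n^{3\alpha/(1+2\alpha)},\qquad \varepsilon(n,m)=(n+m)^{-\alpha/2}(m+m_0)^{-1/2}.
$$
In particular, $\varepsilon(n,0)=n^{-\alpha(2+\alpha)/(1+2\alpha)}$.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $\alpha$, such that the following hold for all large $n$ and all $m\ge0$.*

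*(a) Some blind quadrature scheme has $\operatorname{err}(Q)\le C\varepsilon(n,m)$.*

*(b) Take any $m$ blind pseudo-absences. Let $T$ be any estimator, linear or not, computed from the locations of the presences and pseudo-absences, the values of $f$ there, and auxiliary random numbers. Then*
$$
\sup_{f\in\mathcal F,\ \lambda\in\mathcal L}E\Big|T-\int f\Big|\ge c\,\varepsilon(n,m).
$$

All proofs are in Appendix A.

Theorem 3.1 says that the presences do two jobs. They interpolate the integrand, leaving a residual of size $n^{-\alpha/2}$. They also integrate that residual as well as $m_0$ pseudo-absences would.

The second job is done by *close pairs*. A single presence samples the region in proportion to $\lambda$, and a close pair samples it in proportion to $\lambda^2$. Comparing the two allows extrapolation back to uniform sampling. There are about $n^2h^2$ pairs within distance $h$, and they miss a bias of order $h^{2\alpha}$ coming from finer scales. Balancing this against the noise $n^{-\alpha/2}(n^2h^2)^{-1/2}$ gives $n^2h^2=m_0$.

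Two known rates are closely related to Theorem 3.1. If $\lambda$ is known, the optimal error is $n^{-(1+\alpha)/2}$ [Bakhvalov (1959); Leluc et al. (2023)]. If $\lambda$ is unknown and $f$ is observed with noise, we have a version of the missing-data problem of Robins et al. (2009, 2017). The rate there is $n^{-2\alpha/(1+2\alpha)}$ for $\alpha<1/2$ and $n^{-1/2}$ otherwise, as for integral functionals of a density [Birgé and Massart (1995)]. Our rate $\varepsilon(n,0)$ lies strictly between these two, and to our knowledge it is new.

The scheme in part (a) applies a higher-order bias correction, in the manner of Robins et al. (2017), to the interpolation residual. Its truncation of Haar expansions follows Kerkyacharian and Picard (1996). Part (b) needs a different argument from the noisy case. Values of $f$ are seen exactly, so the bias has to be hidden by the roughness of $f$ itself.

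We now turn to the fitted model. Let
$$
\alpha_*=\frac{\sqrt3-1}{2}\approx0.366,
$$
which is the value of $\alpha$ at which $m_0=n^{1-\alpha}$.

**Theorem 3.2.** *Let $m=m_n$. The following are equivalent.*

*(i) Either $\alpha>\alpha_*$ or $m/n^{1-\alpha}\to\infty$.*

*(ii) An adequate blind scheme exists.*

*(iii) Some estimator that reads $x$ only at the presences and at $m$ blind pseudo-absences reproduces the Poisson fit.*

*Further, let $Q$ be any adequate scheme, blind or not. The maximizer of $l_Q$ over a sufficiently large fixed cube reproduces the Poisson fit. The ratios of its standard errors to those of the exact fit, both computed from the observed information, tend to one in probability.*

The requirement therefore does not fall gradually to zero. At $\alpha=\alpha_*$ it exceeds $n^{0.63}$, and for every larger $\alpha$ no pseudo-absences are needed.

In the rough case it remains to ask whether the presences can tell us where to put the pseudo-absences. For $\alpha\le\alpha_*$, let $j(\alpha)$ be the largest integer $j\ge1$ such that
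$$
\alpha(j+1)(1+\alpha/j)\le1, \tag{3.1}
$$
and put
$$
\rho(\alpha)=1-\alpha-\frac{\alpha^2}{j(\alpha)}.
$$
The left side of (3.1) increases with $j$, and the case $j=1$ is the condition $\alpha\le\alpha_*$.

**Theorem 3.3.** *Let $\alpha\le\alpha_*$, and allow the pseudo-absences to depend on the presence locations.*

*(a) If $m\ge n^{\rho(\alpha)+\eta_0}$ for some $\eta_0>0$, an adequate quadrature scheme exists.*

*(b) If $m=O(n^{\rho(\alpha)})$, no quadrature scheme is adequate.*

Since $\rho(\alpha)<1-\alpha$, this improves on every blind design by a power of $n$. The exponent jumps at each $\alpha$ giving equality in (3.1), namely $0.366,\ 0.291,\ 0.232,\ldots$. At each of these values, bias of one further order in the fluctuations of $\lambda$ becomes large enough to matter.

The scheme in part (a) puts each pseudo-absence within a distance of roughly $n^{-(1+\alpha/j(\alpha))/2}$ of a presence. This is much less than the spacing between presences. Artificial points close to the data were used, for a different objective function, by Ceylan and Gutmann (2018).

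## 4. Comparison with tile weights

Warton and Shepherd (2010) divide the region into $m$ equal tiles, each holding one pseudo-absence, and share the area of a tile equally among all its points. The bias of this rule can be calculated exactly in a simple example.

Take square tiles, with each pseudo-absence either central or uniform in its tile. Let $\psi\ne0$ be smooth and supported inside the unit square, with $\int\psi=0$ and with value zero at the center. Let $f$ equal $\theta m^{-\alpha/2}$ times a rescaled copy of $\psi$ in each tile, and let $\lambda=1+f$. For small $\theta$ we have $f\in\mathcal F$ and $\lambda\in\mathcal L$.

The mean of $f$ is zero at a pseudo-absence and $\theta^2m^{-\alpha}\int\psi^2$ at a presence. The number $N$ of presences in a tile is Poisson with mean $n/m$, so
$$
EQ(f)-\int f=\theta^2m^{-\alpha}\int\psi^2\cdot E\frac{N}{N+1}\asymp m^{-\alpha}\min(1,n/m).
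$$
Tile weights can therefore be adequate only if $m\gg n^{1/(2\alpha)}$ when $\alpha\ge1/2$, and $m\gg n^{3/(2+2\alpha)}$ when $\alpha\le1/2$. This is worse than giving the presences no weight, because one uniform point per tile has error of order $m^{-(1+\alpha)/2}$ [Haber (1966)]. Table 1 compares the requirements.

**Table 1.** *Exponent of $n$ in the number of pseudo-absences needed for adequacy.*

| Scheme | $\alpha=1/4$ | $1/3$ | $2/5$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
| Tile weights (lower bound) | 1.20 | 1.125 | 1.07 | 1 | 0.67 |
| Uniform random points, presences unused | 1 | 1 | 1 | 1 | 1 |
| One uniform point per tile, presences unused | 0.80 | 0.75 | 0.71 | 0.67 | 0.57 |
| Best blind scheme | 0.75 | 0.67 | none needed | none needed | none needed |
| Best scheme | 0.72 | 0.56 | none needed | none needed | none needed |

## 5. Discussion

We have shown that the presences can carry the whole quadrature on maps rougher than a Brownian surface, even when the fitted model is wrong. On still rougher maps pseudo-absences are unavoidable, and they are most useful next to presences. This is the opposite of where one would put them if they stood for absences. Their task is to measure how a presence differs from its immediate surroundings.

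The results have several limitations. Our schemes are built to attain rates: they split the sample, use the value of $\alpha$, and can have negative weights. We make no claim about their performance with a few hundred records. Adequacy concerns estimates and standard errors, and computing the log-likelihood itself to within $o(1)$ is a stronger demand. The lower bounds allow misspecification, so they do not constrain methods that assume a correct model. Finally, Theorem 3.3(b) is proved for quadrature schemes only, whereas the lower bounds in Theorems 3.1 and 3.2 cover all estimators.

## Appendix A: Proof of theorems

Constants $c,C$ do not depend on $n,m,f$ or $\lambda$. In Section A.1 they may depend on a fixed exponent $p\ge2$. Define $K$ by $4^K\le n<4^{K+1}$. Let $I_k(y)$ be the dyadic square of side $2^{-k}$ containing $y$, and let $\Pi_k$ average a function or a signed measure over these squares. Jensen's inequality and the definition of $[f]$ give
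$$
\|f-\Pi_kf\|_p^p\le\int4^k\int_{I_k(y)}|f(y')-f(y)|^p\,dy'\,dy\le C[f]^p2^{-k\alpha p}. \tag{A.1}
$$

### A.1. Proof of Theorem 3.1(a)

Put $D=\lceil4/\alpha\rceil$. Split the presences at random into $D+3$ independent Poisson processes of intensity $n'\lambda$, where $n'=n/(D+3)$. Two are used for pilot estimates, and the others are called $N_0,\ldots,N_D$.

*Step 1: pilot estimates.* Let $\hat f(y)$ be the average of $f$ over the points of the first process in the smallest nonempty square among $I_0(y),\ldots,I_K(y)$. Put $\hat f=0$ if that process is empty, and let $g=f-\hat f$.

A level $k<K$ is selected only if $I_{k+1}(y)$ is empty. In that case $|g(y)|^p$ is at most the sum of $|f(y_i)-f(y)|^p$ over the points of $I_k(y)\setminus I_{k+1}(y)$, and these points are independent of the emptiness event. At level $K$ we sum over all points of $I_K(y)$. By (A.1),
$$
E\|g\|_p^p\le e^{-cn}+C\sum_{k\le K}n4^{-k}e^{-cn4^{-k}}2^{-k\alpha p}\le Cn^{-\alpha p/2}. \tag{A.2}
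$$

Let $\hat\lambda$ be the histogram estimate of $\lambda$ from the second process at level $\lfloor K/2\rfloor$, clipped to $[1/2,2]$. By (A.1) and Poisson moment bounds,
$$
E\|\hat\lambda-\lambda\|_p^p\le Cn^{-\alpha p/4}. \tag{A.3}
$$
Both $\hat f$ and $\hat\lambda$ are constant on squares of level $K$.

*Step 2: expansion.* For later use we include a resolution $L\in\{0,1,\ldots,\infty\}$. A bar denotes $\Pi_{K+L}$, which is the identity if $L=\infty$. Put
$$
F=\bar g\bar\lambda/\hat\lambda,\qquad \Delta=\bar\lambda/\hat\lambda-1.
$$
Since $\bar g=F/(1+\Delta)$,
$$
\int g=\sum_{d=0}^D(-1)^d\int F\Delta^d+\int\bar g\,(-\Delta)^{D+1}. \tag{A.4}
$$
By (A.3), the last term has mean absolute value $O(n^{-1})$.

Let $P_0=\Pi_K$ and $P_\ell=\Pi_{K+\ell}-\Pi_{K+\ell-1}$ for $\ell\ge1$. For an index $\boldsymbol\ell=(\ell_0,\ldots,\ell_d)$ with $d\le D$ and entries at most $L$, define
$$
M_{\boldsymbol\ell}=\int P_{\ell_0}F\prod_{i=1}^dP_{\ell_i}\Delta .
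$$
For $1\le\ell\le L$ and $k=K+\ell-1$, the operator $P_\ell$ annihilates $(\Pi_kg)(\Pi_k\lambda)/\hat\lambda$ and $\Pi_k\lambda/\hat\lambda-1$. Hence (A.1) gives
$$
\|P_\ell F\|_p+\|P_\ell\Delta\|_p\le Cn^{-\alpha/2}2^{-\alpha\ell}.
$$
Also $\|P_0F\|_p\le4\|g\|_p$ and $|P_0\Delta|\le3$. Thus $\int F\Delta^d$ is the absolutely convergent sum of the $M_{\boldsymbol\ell}$ over indices with $d+1$ entries.

Suppose the largest entry of $\boldsymbol\ell$ is positive and occurs only once. The corresponding factor integrates to zero over squares on which the others are constant, so $M_{\boldsymbol\ell}=0$. We discard such indices.

For the remaining indices, put
$$
b=\sum_i\ell_i-\max_i\ell_i,\qquad q=\#\{i\ge1:\ell_i>0\}.
$$
If $b>0$, then $q\ge1$ and
$$
\max_i\ell_i\le b\le q\max_i\ell_i. \tag{A.5}
$$
So at most $C(1+b)^{D+1}$ indices have a given value of $b$, and at most $C$ of them have $q\le1$. Hölder's inequality, (A.2) and (A.5) give, for $b>0$,
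$$
E|M_{\boldsymbol\ell}|\le Cn^{-\alpha(q+1)/2}2^{-\alpha\sum_i\ell_i}\le Cn^{-\alpha(q+1)/2}2^{-\alpha b(1+1/q)}. \tag{A.6}
$$

*Step 3: estimating each term.* Put
$$
Y_0=P_{\ell_0}\Big(\frac{\bar gN_0}{n'\hat\lambda}\Big),\qquad
Y_i=P_{\ell_i}\Big(\frac{N_i}{n'\hat\lambda}-1\Big)\quad(i\ge1),\qquad
X_{\boldsymbol\ell}=\int\prod_{i=0}^dY_i .
$$
Condition on the pilot processes. The $Y_i$ are independent, with means $P_{\ell_0}F$ and $P_{\ell_i}\Delta$. The Poisson variance formula gives
$$
E\|Y_0\|_2^2\le C4^{\ell_0}\|g\|_2^2,\qquad \sup_yEY_i(y)^2\le C4^{\ell_i}\quad(i\ge1).
$$
Their means satisfy the same bounds without the powers of 4.

Replace the factors of $X_{\boldsymbol\ell}$ by their means one at a time, starting with a factor of largest level. This writes $X_{\boldsymbol\ell}-M_{\boldsymbol\ell}$ as a sum of $d+1$ terms $\int(Y_i-EY_i)V_i$. Each $V_i$ is independent of $N_i$, and the levels of its random factors sum to at most $b$.

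Since $P_\ell$ is self-adjoint, the second moment of the $i$th term is at most
$$
\frac Cn E\|V_i\|_2^2\quad(i\ge1),\qquad
\frac Cn\int\bar g^2E(P_{\ell_0}V_0)^2\quad(i=0).
$$
Both are bounded by $Cn^{-1}4^b\|g\|_2^2$. Removing the conditioning and using (A.2),
$$
E|X_{\boldsymbol\ell}-M_{\boldsymbol\ell}|\le Cn^{-(1+\alpha)/2}2^b. \tag{A.7}
$$

For a finite set $\mathcal I$ of retained indices, define
$$
W=\sum_{\boldsymbol\ell\in\mathcal I}(-1)^dP_{\ell_0}\Big(\prod_{i=1}^dY_i\Big),\qquad
\nu=\frac{WN_0}{n'\hat\lambda}.
$$
Then $\sum_{\mathcal I}(-1)^dX_{\boldsymbol\ell}=\nu(\bar g)$. The signed measure $\nu$ is carried by presences and does not depend on $f$. Given the pilots, $E|Y_i(y)|\le C$ for $i\ge1$, so
$$
E|\nu|(dy)\le C(\#\mathcal I)\,dy. \tag{A.8}
$$

*Step 4: the schemes.* Suppose first that $m\le m_0$. Take $L=\infty$ and
$$
Q(f)=\int\hat f+\nu(f-\hat f),
$$
which is a quadrature scheme with no pseudo-absences. Put $v=(1-\alpha)/(1+2\alpha)\in(0,1)$, so that
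$$
n^{-(1+\alpha-v)/2}=n^{-\alpha(1+v)}=\varepsilon(n,0)\ge n^{-1}.
$$
Retain an index if $q\le1$ and $b\le vK$, or if $q\ge2$ and $b\le v^2K$.

By (A.7), the retained indices contribute a mean error of at most
$$
Cn^{-(1+\alpha)/2}\big(2^{vK}+K^{D+1}2^{v^2K}\big)\le C\varepsilon(n,0).
$$
By (A.6), the omitted indices contribute at most
$$
Cn^{-\alpha(1+v)}+CK^{D+1}n^{-\alpha(3+v^2)/2}\le C\varepsilon(n,0),
$$
because $3+v^2>2+2v$. With (A.4), this gives $\operatorname{err}(Q)\le C\varepsilon(n,0)\le C\varepsilon(n,m)$.

If $m_0<m<n$, use independent uniform pseudo-absences and $Q(f)=\int\hat f+m^{-1}\sum_tg(u_t)$. By (A.2) the error is at most $Cn^{-\alpha/2}m^{-1/2}$.

If $m\ge n$, average $f$ over one uniform point in each square of level $k=\lfloor\log_4m\rfloor$. This is unbiased, with variance $4^{-k}\|f-\Pi_kf\|_2^2\le Cm^{-1-\alpha}$. ∎

### A.2. Proof of Theorem 3.1(b)

We identify opposite sides of $\mathcal A$ and measure distances on the resulting torus. Let $\varphi_{k,z}$ be the piecewise bilinear hat function at node $z$ of the grid with spacing $2^{-k}$. With independent standard normal variables $\xi_{k,z}$, define
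$$
G=\theta\sum_{k\ge K}2^{-k\alpha}\sum_z\xi_{k,z}\varphi_{k,z}.
$$
This field will hide the bias. Clearly $\operatorname{Var}\int G\le Cn^{-1-\alpha}$.

By Chebyshev's inequality, with probability tending to one the average of $\exp(\xi_{k,z}^2/8)$ over $z$ is at most 2 for every $k\ge K$. On this event the average of $|\xi_{k,z}|^p$ is at most $(C\sqrt p)^p$ for all $p\ge2$, and $\max_z|\xi_{k,z}|\le C\sqrt k$. Hence $\sup|G|\to0$ and
$$
\|G(\cdot+w)-G\|_p\le C\theta\sqrt p\sum_k2^{-k\alpha}\min(1,2^k|w|)\le C\theta\sqrt p\,|w|^\alpha .
$$
We fix $\theta$ so that $P(\|G\|_*\le1/2)\to1$.

Let $S$ be the set of all presences and pseudo-absences, and put $r_k=6\cdot2^{-k}$. For a function $\mu$ on $S$, let $\mathcal E(\mu)=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
$$
\mathcal E_1=n^\alpha\sum_{s\in S}\mu(s)^2,\qquad
\mathcal E_2=\sum_{0<|y_i-y_{i'}|\le r_K}\frac{\{\mu(y_i)-\mu(y_{i'})\}^2}{|y_i-y_{i'}|^{2\alpha}},
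$$
$$
\mathcal E_3=\sum_t\sum_{k>K}r_k^{-2\alpha}\max_{s\in S,\ |s-u_t|\le r_k}\{\mu(s)-\mu(u_t)\}^2 .
$$
The next lemma is a discrete extension argument in the style of Whitney (1934).

**Lemma A.1.** *There are numbers $e_{k,z}$, finitely many of them nonzero, such that $\mu=\theta\sum_{k\ge K}2^{-k\alpha}\sum_ze_{k,z}\varphi_{k,z}$ on $S$ and $\sum e_{k,z}^2\le C\mathcal E(\mu)$.*

*Proof.* Let $s(z)$ be a point of $S$ nearest to $z$, and put $\mu_k=\sum_z\mu(s(z))\varphi_{k,z}$. For large $k$ we have $\mu_k=\mu$ on $S$. Write this function as $\mu_K$ plus successive differences, and drop every hat that vanishes on $S$.

Each remaining node $z$ of level $k$ has $|z-s(z)|\le\sqrt2\,2^{-k}$. The nodes of level $K$ therefore contribute at most $C\mathcal E_1$ to $\sum e_{k,z}^2$.

For $k>K$, the coefficient of $\varphi_{k,z}$ in $\mu_k-\mu_{k-1}$ is $\mu(s(z))-\mu_{k-1}(z)$. Here $\mu_{k-1}(z)$ is an average of $\mu(s(z'))$ over nodes with $|z'-z|\le\sqrt2\,2^{-k}$. So the coefficient is bounded by $|\mu(s)-\mu(s')|$ for two points of $S$ within $r_k$ of each other and of $z$.

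Any point is within $r_k$ of boundedly many nodes of level $k$. The nodes for which $s$ or $s'$ is a pseudo-absence thus contribute at most $C\mathcal E_3$. The others contribute at most $C\mathcal E_2$, because $\sum_{k:\,r_k\ge|s-s'|}4^{k\alpha}\le C|s-s'|^{-2\alpha}$. ∎

Shifting the $\xi_{k,z}$ by $\pm e_{k,z}$ shows that, for fixed $S$ and $\mu$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}\big((G+\mu)|_S,\ (G-\mu)|_S\big)\le C\mathcal E(\mu). \tag{A.9}
$$
For fixed weights on $S$, the Cauchy–Schwarz inequality gives
$$
Q(\mu)^2\le C\mathcal E(\mu)\operatorname{Var}Q(G). \tag{A.10}
$$

*Step 1: two priors.* Put $h=n^{-(2+\alpha)/(2+4\alpha)}$. Then $n^2h^2=m_0$, $h^{2\alpha}=\varepsilon(n,0)$ and $nh^2\to0$. Take a smooth $\psi$ supported in the disc of radius $1/2$, with $\int\psi=0$ and $\int\psi^2=1$. Let $Z$ be the convolution of $h^{-1}\psi(\cdot/h)$ with white noise on the torus, independent of $G$.

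Then $\int Z=0$. The covariance function $R$ of $Z$ is even, vanishes for $|w|>h$, has Lipschitz constant $C/h$, and satisfies $R(0)=1$ and $\int R=0$.

Let $0<\delta\le\theta'\varepsilon(n,m)$, where $\theta'$ is a small constant, and put $a=\sqrt\delta\le\sqrt{\theta'}h^\alpha$. Define
$$
\lambda=\exp(aZ-\delta/2),\qquad f_\pm=G\pm(aZ-\delta).
$$
Thus $\int f_\pm=\int G\mp\delta$.

For small $c$ we have $E\int\exp\{c(Z^2+h^2|\nabla Z|^2)\}\le2$. So, with probability at least $0.99$,
$$
\|Z\|_p+h\|\nabla Z\|_p\le C\sqrt p\quad\text{for all }p\ge2.
$$
This implies $[Z]\le Ch^{-\alpha}$. Sobolev's inequality on discs of radius $h$ also gives $\sup|Z|\le C_ph^{-2/p}$ for $p>2$, so $a\sup|Z|\to0$. Hence, if $\theta'$ is small, the event $\Omega=\{f_+,f_-\in\mathcal F,\ \lambda\in\mathcal L\}$ has probability at least $0.98$ for large $n$.

*Step 2: a Gaussian approximation.* Let $\mathbb P$ be the joint law of $Z$ and the presences. Define a second law $\tilde{\mathbb P}$ under which the presences are homogeneous Poisson of intensity $n$ and, given them, $Z$ is Gaussian with covariance $R$ and mean $a\sum_iR(\cdot-y_i)$. This shift is the one found in the Palm distributions of a log Gaussian Cox process [Coeurjolly, Møller and Waagepetersen (2017)].

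The Poisson likelihood and the Cameron–Martin formula give
$$
\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=-n\int(\lambda-1)+\frac\delta2\sum_{i\ne i'}R(y_i-y_{i'}).
$$
Under $\mathbb P$ we have $E\lambda(y)=1$ and $E\lambda(y)\lambda(y')=e^{\delta R(y-y')}$. Since $\int R=0$,
$$
\mathrm{KL}(\mathbb P,\tilde{\mathbb P})=\frac{n^2\delta}2\int Re^{\delta R}\le C\delta^2m_0\le Cn^{-\alpha}. \tag{A.11}
$$
Under $\tilde{\mathbb P}$, given the locations, $f_\pm$ has the law of $G+aZ^\circ\pm\mu$. Here $Z^\circ$ is an independent centered copy of $Z$, and
$$
\mu(y)=\delta\Big\{\sum_iR(y-y_i)-1\Big\}.
$$

*Step 3: the size of $\mathcal E(\mu)$.* Expectations in this step are under $\tilde{\mathbb P}$. The pseudo-absences are blind, so we may treat them as fixed.

At a presence, $\mu(y_i)=\delta\sum_{i'\ne i}R(y_i-y_{i'})$. The Mecke formula gives
$$
E\sum_i\mu(y_i)^2=\delta^2n^2\int R^2\le C\delta^2m_0.
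$$
Also $E\mu(u_t)^2\le C\delta^2$. Hence $E\mathcal E_1\le C\delta^2n^\alpha(m_0+m)$.

In $\mu(y_i)-\mu(y_{i'})$ the contributions of $y_i$ and $y_{i'}$ themselves cancel, because $R$ is even. Under the two-point Mecke formula, the other presences contribute a variable with mean zero and variance at most $C\delta^2nh^2$. Therefore
$$
E\mathcal E_2\le C\delta^2nh^2\cdot n^2\int_{|w|\le r_K}|w|^{-2\alpha}dw\le C\delta^2n^\alpha m_0 .
$$

Finally, suppose $|s-u_t|\le r\le r_K$. Then $|\mu(s)-\mu(u_t)|$ is at most $C\delta\min(1,r/h)$ times the number of presences within $r+h$ of $u_t$. Since $n(r+h)^2\le C$, this bound has second moment at most $C\delta^2nr^2$. So
$$
E\mathcal E_3\le Cm\delta^2n\sum_{k>K}r_k^{2-2\alpha}\le C\delta^2n^\alpha m .
$$
Altogether, $E\mathcal E(\mu)\le C\delta^2n^\alpha(m+m_0)\le C\theta'^2$.

*Step 4: conclusion.* Adding the independent field $aZ^\circ$ cannot increase the divergence in (A.9). By Step 3, (A.11) and Pinsker's inequality, the laws of the data under the two priors are within total variation distance $C\theta'+o(1)$. Fix $\theta'$ so that this is below $0.1$.

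If $\delta^2n^{1+\alpha}$ exceeds a large constant, then $|\int G|<\delta/2$ with probability at least $0.99$. On this event, an estimate within $\delta/2$ of $\int f_\pm$ identifies the sign. Hence every estimator $T$ satisfies
$$
\sum_\pm P_\pm\Big(\Big|T-\int f_\pm\Big|\ge\delta/2,\ \Omega\Big)\ge\frac12 , \tag{A.12}
$$
where $P_\pm$ denotes probability under the prior with that sign. The choice $\delta=\theta'\varepsilon(n,m)$ is allowed when $m\le\kappa n$, for a small constant $\kappa$. This proves the theorem in that range.

For $m>\kappa n$ we use the argument of Bakhvalov (1959). Take $\lambda=1$ and the least $k$ with $4^k\ge4(n+m)$. In each square of level $k$, let $f$ be a rescaled smooth bump of height $c2^{-k\alpha}$, multiplied by an independent random sign. With probability tending to one, at least half the squares contain no point of $S$. Their signs are independent of the data, so the mean error is at least $c2^{-k\alpha}4^{-k}2^k\ge c\,\varepsilon(n,m)$. ∎

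### A.3. Proof of Theorem 3.2

We have $3\alpha/(1+2\alpha)>1-\alpha$ exactly when $2\alpha^2+2\alpha>1$, that is, when $\alpha>\alpha_*$. So (i) is equivalent to $\varepsilon(n,m)=o(n^{-1/2})$, and hence to (ii) by Theorem 3.1.

*An adequate scheme reproduces the fit.* The function $\int(\lambda\beta^Tx-e^{\beta^Tx})$ equals $-1$ at $\beta=0$. By (2.1) it is at most $C-\frac12\int|\beta^Tx|\le C-c|\beta|$. Its maximizer $\beta^*$ is therefore uniformly bounded. Choose a fixed cube $\mathcal B$ containing the unit ball around every such $\beta^*$.

On $\mathcal B$ the function $l/n$ is uniformly strongly concave, and $\nabla l(\beta^*)/n=O_P(n^{-1/2})$. Thus $\hat\beta$ exists and lies in $\mathcal B$ with probability tending to one.

Put $e(\beta)=Q(e^{\beta^Tx})-\int e^{\beta^Tx}$. Each $\beta$-derivative of $e^{\beta^Tx}$ has bounded norm $\|\cdot\|_*$ for $\beta\in\mathcal B$. Linearity of $Q$ and the Sobolev embedding $W^{J+3,1}(\mathcal B)\subset C^2(\mathcal B)$ give
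$$
E\|e\|_{C^2(\mathcal B)}\le C\operatorname{err}(Q).
$$
If $\tilde\beta$ maximizes $l_Q=l-ne$ on $\mathcal B$, then
$$
c|\tilde\beta-\hat\beta|^2\le\{l(\hat\beta)-l(\tilde\beta)\}/n\le e(\hat\beta)-e(\tilde\beta)\le C\|e\|_{C^2(\mathcal B)}|\tilde\beta-\hat\beta| .
$$
Hence $\tilde\beta-\hat\beta=o_P(n^{-1/2})$, uniformly. The two observed information matrices differ by $o_P(n)$ and have eigenvalues of order $n$. This proves the final assertion of the theorem, and shows that (ii) implies (iii).

*(iii) implies (i).* If (i) fails, then $\varepsilon(n,m)\ge cn^{-1/2}$ along a subsequence. So (A.12) applies with $\delta=c'n^{-1/2}$, for small $c'$.

Fix a smooth vector of maps $x^\circ$ with first entry 1 and with $H=\int x^\circ x^{\circ T}$ nonsingular. Form $x$ by adding $f_\pm$ to its second entry. Since $\sup|f_\pm|\to0$ in probability, (2.1) holds on $\Omega$ apart from an event of vanishing probability. Put
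$$
U=n^{-1}\sum_ix(y_i)-\int x .
$$
The Poisson fluctuation of $U$ about $\int x(\lambda-1)$ is $O_P(n^{-1/2})$. If $\phi$ is $G$ or an entry of $x^\circ$, then
$$
E\Big\{\int\phi(\lambda-1)\Big\}^2\le E\|\phi\|_2^2\int|e^{\delta R}-1|\le C\delta h^2 .
$$
Also $E|\int(aZ-\delta)(\lambda-1)|\le C\delta$. Therefore $U=O_P(n^{-1/2})$.

The score equation is $\int x(e^{\hat\beta^Tx}-1)=U$. Strong concavity gives $\hat\beta=O_P(n^{-1/2})$, and then $U=H\hat\beta+o_P(n^{-1/2})$. If $\tilde\beta$ reproduced the fit, the statistic $n^{-1}\sum_ix(y_i)-H\tilde\beta$ would estimate $\int x$ with error $o_P(n^{-1/2})$ on $\Omega$. Its second entry would then give an estimate of $\int f_\pm$ contradicting (A.12). ∎

### A.4. Proof of Theorem 3.3

Write $j=j(\alpha)$ and $\rho=\rho(\alpha)$.

*Part (a).* Choose $0<\eta<\min(\alpha,\eta_0)$ so small that
$$
\alpha(q+1)\{1+(\alpha-\eta)/q\}>1\quad\text{for all }q\ge j+1. \tag{A.13}
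$$
Use Steps 1–3 of Section A.1 with $L=\lfloor(\alpha-\eta)K/j\rfloor$, retaining the indices with $b\le(\alpha-\eta)K$. There are $O(K^{D+1})$ indices in all.

By (A.7), each retained index contributes a mean error of $O(n^{-(1+\eta)/2})$. By (A.5), every index with $q\le j$ is retained. By (A.6) and (A.13), each omitted index therefore contributes $O(n^{-1/2-c})$. So, uniformly,
$$
E\Big|\nu(\bar g)-\int g\Big|=o(n^{-1/2}).
$$

We cannot compute $\nu(\bar g)$, but it equals $\nu(g)+\nu(\bar f-f)$, and the pseudo-absences can estimate the second term. Let $\|\nu\|$ be the total variation of $\nu$. Draw $m$ presences $s_t$ independently from $|\nu|/\|\nu\|$, and let $\sigma_t$ be the sign of $\nu$ at $s_t$. Draw $u_t$ uniformly from $I_{K+L}(s_t)$, and put
$$
Q(f)=\int\hat f+\nu(g)+\frac{\|\nu\|}m\sum_{t=1}^m\sigma_t\{f(u_t)-f(s_t)\},
$$
omitting the last term if $\nu=0$.

Given the split presences, the last term has mean $\nu(\bar f-f)$ and variance at most
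$$
\frac{\|\nu\|}m\int4^{K+L}\int_{I_{K+L}(y)}\{f(y')-f(y)\}^2dy'\,|\nu|(dy).
$$
By Cauchy–Schwarz, (A.8) and (A.1), its mean absolute deviation is at most
$$
CK^{D+1}m^{-1/2}2^{-\alpha(K+L)}\le CK^{D+1}n^{-(1+\eta_0-\alpha\eta/j)/2}=o(n^{-1/2}).
$$
Hence $Q$ is adequate.

*Part (b).* Divide $\mathcal A$ into squares of side $h\asymp n^{-(1+\alpha/j)/2}$. Then
$$
(nh^2)^j\asymp n^{-\alpha},\qquad h^{-2\alpha}\asymp n^{1-\rho}. \tag{A.14}
$$
Put $a=\theta'n^{-1/(2j+2)}$ and $\delta=a^{j+1}\asymp n^{-1/2}$. By (3.1), $a\le C\theta'h^\alpha$.

Take a smooth $\psi$ supported inside the unit square, with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^{j+1}\ne0$. Let $\psi_I$ be its rescaled copy on the square $I$. Let the $\zeta_I$ be independent and uniform on $[-1,1]$, and let $H_j$ be the Legendre polynomial of degree $j$. On $I$, define
$$
\lambda=1+a\psi_I\zeta_I,\qquad f=a\psi_IH_j(\zeta_I)/\lambda .
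$$
For small $\theta'$ we have $f\in\mathcal F$ and $\lambda\in\mathcal L$.

The integral of $\lambda$ over $I$ does not depend on $\zeta_I$. So the conditional mean of $f(y)$ given the presences is, for $y\in I$,
$$
\mu(y)=a\psi_I(y)\,
\frac{E_\zeta\big[H_j(\zeta)\{1+a\psi_I(y)\zeta\}^{-1}\prod_{y_i\in I}\{1+a\psi_I(y_i)\zeta\}\big]}
{E_\zeta\prod_{y_i\in I}\{1+a\psi_I(y_i)\zeta\}} .
$$
By (A.14), with probability tending to one no square holds more than a fixed number of presences. We work on that event. Since $H_j$ is orthogonal to polynomials of degree below $j$, expansion in powers of $a\zeta$ gives four facts.

1. We have $|\mu|\le C\delta$, and $\mu$ has Lipschitz constant $C\delta/h$.
2. If a square holds at most $j$ presences, $\mu$ vanishes at each of them.
3. If it holds exactly $j+1$, then $\mu$ has the same value at each of them. Indeed the numerator, including the factor in front, is $\delta E\{H_j(\zeta)\zeta^j\}\prod_{y_i\in I}\psi_I(y_i)$.
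4. In an empty square, $\mu=(-1)^j\delta E\{H_j(\zeta)\zeta^j\}\psi_I^{j+1}+O(a\delta)$.

The proportion of nonempty squares tends to zero in probability. Facts 1 and 4 therefore give
$$
\Big|\int\mu\Big|\ge cn^{-1/2} \tag{A.15}
$$
with probability tending to one.

By fact 2, $\mu(y_i)\ne0$ requires $j$ other presences in the square of $y_i$. By facts 2 and 3, $\mu(y_i)\ne\mu(y_{i'})$ requires that the square of $y_i$ or of $y_{i'}$ holds $j$ presences besides these two. Under the Mecke formula, given $\lambda$, each event has probability $O((nh^2)^j)$. The presences thus contribute $O_P(\delta^2n^{1+\alpha}(nh^2)^j)$ to $\mathcal E_1+\mathcal E_2$.

By fact 1, each pseudo-absence, wherever it is placed, contributes at most
$$
C\delta^2\Big\{n^\alpha+\sum_{k>K}r_k^{-2\alpha}\min(1,r_k^2/h^2)\Big\}\le C\delta^2h^{-2\alpha}
$$
to $\mathcal E_1+\mathcal E_3$. If $m=O(n^\rho)$, then (A.14) gives $\mathcal E(\mu)=O_P(1)$.

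Suppose that $Q$ is adequate, and condition on the presences and the auxiliary random numbers. By linearity and Jensen's inequality,
$$
Q(\mu)-\int\mu=o_P(n^{-1/2}).
$$
Now apply $Q$ to an independent copy of the field $G$ of Section A.2. This field lies in $\mathcal F$ with probability tending to one, and $\int G=o_P(n^{-1/2})$. Hence $Q(G)=o_P(n^{-1/2})$.

Since $Q(G)$ is conditionally a centered Gaussian variable, its conditional variance is $o_P(n^{-1})$. Then (A.10) gives $Q(\mu)=o_P(n^{-1/2})$, and so $\int\mu=o_P(n^{-1/2})$. This contradicts (A.15). ∎
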